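\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fb}{f_{\mathrm{FB}}}

\begin{document}
\title[Generic equivalence of the KKT and value function systems]{Generic equivalence of the Karush-Kuhn-Tucker and value function optimality systems in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial penalization of the Karush-Kuhn-Tucker (KKT) and value function reformulations of a bilevel program gives two systems of optimality conditions. Zemkoho and Zhou related their solutions at points where the derivative of the lower-level Lagrangian gradient vanishes. We remove this restriction for generic data and compare the entire solution sets. Suppose that the lower level is convex, the upper-level constraints involve only the leader's variable, and the constraint set is bounded. We prove that, for almost every affine perturbation of smooth data and every large penalty parameter $\lambda$, the two solution sets are homeomorphic. They consist of the same finitely many polyhedra and of equally many further points, which are matched at distance $O(1/\lambda)$. The homeomorphism preserves the CD-regularity used by semismooth Newton methods, and a local error bound holds at every solution. We do not assume partial calmness, strong convexity, or a lower-level constraint qualification. For nonconvex lower levels or coupling constraints, the same results hold for the nearly feasible solutions, and examples show that this restriction is necessary.
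\end{abstract}
\maketitle

\section{Introduction}

We study the optimistic bilevel program
\begin{equation}\label{P}\tag{P}
\min_{x,y}\ F(x,y)\quad\mbox{s.t.}\quad G(x,y)\le 0,\quad y\in S(x):=\arg\min_z\{f(x,z)\mid g(x,z)\le 0\},
\end{equation}
where $x\in\R^n$, $y\in\R^m$, and $G$ and $g$ have $p$ and $q$ components. Throughout, $F$ and $G$ are $\mathcal C^2$ and $f$ and $g$ are $\mathcal C^3$ on $\R^{n+m}$. Let $\ell(x,y,w):=f(x,y)+w^\top g(x,y)$, and let $\varphi(x)$ be the optimal value of the lower-level problem. The Karush-Kuhn-Tucker (KKT) reformulation of \eqref{P} is
\begin{equation}\label{KKTR}\tag{KKTR}
\min_{x,y,w}\ F\quad\mbox{s.t.}\quad G\le0,\quad \nabla_2\ell=0,\quad g\le 0,\quad w\ge0,\quad w^\top g=0,
\end{equation}
where $\nabla_2$ denotes the derivative with respect to $y$. It is a mathematical program with complementarity constraints (MPCC). The lower-level value function (LLVF) reformulation is
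\begin{equation}\label{LLVFR}\tag{LLVFR}
\min_{x,y}\ F\quad\mbox{s.t.}\quad G\le0,\quad g\le0,\quad f-\varphi\le0.
\end{equation}
In each problem, the last constraint can be moved to the objective with a weight $\lambda>0$, following Ye and Zhu \cite{YZ}. We call the optimality conditions of the two penalized problems the \emph{KKT system} and the \emph{LLVF system}. The latter contains a second lower-level variable $z$, which comes from differentiating $\varphi$.

Zemkoho and Zhou \cite{ZZ} compared these systems. Their comparison theorem \cite[Theorem 3.5]{ZZ} transfers solutions from one to the other when $z=y$, $w^\top g=0$, and the derivative of $\nabla_2\ell$ with respect to $(x,y)$ vanishes. The last condition excludes every lower level with a strongly convex objective and convex constraints. They also gave sufficient conditions for the CD-regularity of the KKT system \cite[Theorems 4.3 and 4.4]{ZZ}, and found no implication between these and the conditions of \cite{FZZ} for the LLVF system.

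Other work treats one penalty at a time as $\lambda\to\infty$. Hu and Ralph \cite{HR} studied the limits of stationary points of the complementarity penalty for general MPCCs. Kwon, Kwon, Wright, and Nowak \cite{KKWN} viewed the value function penalty as a difference quotient, and compared its gradient with that of the leader's reduced objective under lower-level regularity assumptions. The closest recent result is due to Bai, Zeng, and Zhang \cite{BZZ}. For a regularized gap function and a convex lower level, they show that limits of approximate stationary points are C-stationary for \eqref{KKTR}, assuming the Mangasarian-Fromovitz constraint qualification (MFCQ) at both levels and MPCC-MFCQ. Their proof builds multipliers from scaled differences, as ours does. L\"ammel and Shikhman \cite{LS} related nondegenerate C-stationary points of an MPCC to the KKT points of its Scholtes regularization.

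We also draw on generic analysis. Scholtes and St\"ohr \cite{SSt} showed that the MPCC linear independence constraint qualification (MPCC-LICQ) is generic. Bouza Allende and Still \cite{BS} studied the KKT approach for generic bilevel programs. They separated the stationary points with a nonzero multiplier for the constraint $\nabla_2\ell=0$, which are nondegenerate, from those where this multiplier vanishes. We use the same distinction. Lower-level regularity at every $x$, on the other hand, is not a generic property \cite{JHHZ}, so we cannot assume it.

To our knowledge, no correspondence between the full solution sets of the two systems has been established. We obtain one by answering four questions.

\medskip
\noindent\textbf{(Q1)} \emph{Can the two systems be written in the same variables?} Yes. The LLVF system is the KKT system with certain derivatives replaced by their averages over the segment from $y$ to $z$ (Theorem \ref{common}). This identity already contains \cite[Theorem 3.5]{ZZ}.

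\medskip
\noindent\textbf{(Q2)} \emph{Do their solutions correspond one to one?} Our main result, Theorem \ref{main}, says that they do for large $\lambda$ if the lower level is convex, $G$ is independent of $y$, the constraint set is bounded, and the data are regular. Regularity holds for almost every affine perturbation of smooth data (Theorem \ref{generic}). The correspondence is a homeomorphism that moves each point by $O(1/\lambda)$. It does not follow from local perturbation arguments alone, because the solution sets can be unbounded and of positive dimension, and $S(x)$ need not be a singleton. Without convexity, or with coupling constraints, the theorem covers all nearly feasible solutions.

\medskip
\noindent\textbf{(Q3)} \emph{Which system is more accurate?} Theorem \ref{main} also gives the leading term of the error in $F$ for each system. For a convex lower level, the term for the KKT system is never the larger one in absolute value.

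\medskip
\noindent\textbf{(Q4)} \emph{Is one system more regular than the other?} Generically, no. The homeomorphism preserves CD-regularity, and both systems satisfy a local error bound even where CD-regularity fails (Theorem \ref{cd}). For any fixed $\lambda>0$ and generic data, the two systems have exactly the same singular solutions (Theorem \ref{fixed}).

\medskip
Section \ref{framework} deals with (Q1), Section \ref{relation} with (Q2) and (Q3), and Section \ref{newton} with (Q4).

\section{Link between the two systems and framework for comparison}\label{framework}

We write $\nabla$, $\nabla_1$, and $\nabla_2$ for derivatives with respect to $(x,y)$, $x$, and $y$. Gradients are columns, and the rows of a Jacobian are the transposed gradients. Problem functions without arguments are evaluated at $(x,y)$. For vectors $u$ and $v$, the notation $0\le u\perp v\ge0$ means that $u,v\ge0$ and $u^\top v=0$. We put
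\[
a:=-g(x,y),\qquad J:=\{j\mid G_j(x,y)=0\},\qquad I:=\{i\mid g_i(x,y)=0\},
\]
and denote the complements of the index sets by $J^c$ and $I^c$. The set of lower-level multipliers is
\[
\Lambda(x,y):=\{w\mid \nabla_2\ell(x,y,w)=0,\ \ 0\le w\perp a\ge0\}.
\]
The lower level is called \emph{convex} if $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for every $x\in\R^n$.

\subsection{The two systems in common variables}
The KKT system, in the unknowns $(x,y,w,s,u,v,t)$, is
\begin{equation}\label{K}
\begin{gathered}
\nabla F+\nabla G^\top u+\nabla g^\top(v-\lambda w)+\nabla(\nabla_2\ell)(x,y,w)^\top s=0,\\
\nabla_2\ell(x,y,w)=0,\qquad t-\nabla_2g\,s+\lambda g=0,\\
0\le u\perp -G\ge0,\qquad 0\le v\perp -g\ge0,\qquad 0\le w\perp t\ge0.
\end{gathered}
\end{equation}
The LLVF system, in the unknowns $(x,y,z,u,v,w)$, is
\begin{equation}\label{V}
\begin{gathered}
\nabla F+\nabla G^\top u+\nabla g^\top v+\lambda\nabla f-\lambda\big(\nabla_1\ell(x,z,w),\,0\big)=0,\\
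\nabla_2\ell(x,z,w)=0,\\
0\le u\perp -G\ge0,\qquad 0\le v\perp -g\ge0,\qquad 0\le w\perp -g(x,z)\ge0.
\end{gathered}
\end{equation}
These are the systems of \cite[Theorems 3.1 and 3.3]{ZZ}, where the variables $w$ and $t$ of \eqref{K} are called $z$ and $-w$.

Let $\xi:=(x,y,w,s,u,\alpha)\in\R^N$, where $\alpha\in\R^q$ and $N:=n+2m+p+2q$. For $\tau\in\R$, define
\begin{gather*}
A_\tau:=\int_0^1\nabla_2g(x,y-\rho\tau s)\,d\rho,\qquad B_\tau:=\int_0^1\nabla(\nabla_2\ell)(x,y-\rho\tau s,w)\,d\rho,\\
z:=y-\tau s,\qquad \beta:=A_\tau s,\qquad L_\tau:=\nabla F+\nabla G^\top u+\nabla g^\top\alpha+B_\tau^\top s.
\end{gather*}
All of these are $\mathcal C^1$ functions of $(\xi,\tau)$. Consider the system
\begin{gather}
L_\tau=0,\qquad \nabla_2\ell(x,z,w)=0,\qquad 0\le u\perp-G\ge0,\label{E1}\\
0\le\alpha+\lambda w\perp a\ge0,\qquad 0\le w\perp\beta+\lambda a\ge0.\label{E2}
\end{gather}
We denote its solution set by $Z_1(\lambda)$ when $\tau=0$ and by $Z_2(\lambda)$ when $\tau=1/\lambda$. Whenever one of these sets is considered, $\tau$ has the corresponding value.

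\begin{thm}[common form of the two systems]\label{common}
For every $\lambda>0$, the following hold.
\begin{itemize}
\item[(i)] The substitution $v=\alpha+\lambda w$, $t=\beta+\lambda a$ identifies $Z_1(\lambda)$ with the solution set of \eqref{K}. The substitution $v=\alpha+\lambda w$, $z=y-s/\lambda$ identifies $Z_2(\lambda)$ with the solution set of \eqref{V}.
\item[(ii)] $Z_1(\lambda)$ and $Z_2(\lambda)$ contain the same points with $s=0$.
\item[(iii)] If $f$ and $g$ are affine in $y$, with coefficients that may depend on $x$, then $Z_1(\lambda)=Z_2(\lambda)$.
\end{itemize}
\end{thm}
\begin{proof}
For \eqref{K}, assertion (i) is immediate. For $\tau=1/\lambda$, integration along the segment gives
\[
\beta=\lambda\big(g(x,y)-g(x,z)\big),\qquad B_\tau^\top s=\lambda\big(\nabla\ell(x,y,w)-\nabla\ell(x,z,w)\big).
\]
Hence $\beta+\lambda a=-\lambda g(x,z)$, and the left-hand side of the first equation in \eqref{V} equals $L_\tau+\lambda(0,\nabla_2\ell(x,z,w))$. This proves (i). In the situations of (ii) and (iii), the conditions \eqref{E1}--\eqref{E2} do not depend on $\tau$.
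\end{proof}

Let $Z_0(\lambda)$ be the common set in (ii). We call $(x,y,u,\alpha)$ a \emph{critical quadruple} if
\[
\nabla F+\nabla G^\top u+\nabla g^\top\alpha=0,\qquad 0\le u\perp-G\ge0,\qquad g\le0,\qquad \alpha_ig_i=0\ \mbox{ for all }i.
\]
Then $(x,y,w,0,u,\alpha)\in Z_0(\lambda)$ if and only if $(x,y,u,\alpha)$ is a critical quadruple and $w$ belongs to
\begin{equation}\label{poly}
P(\lambda):=\{w\in\Lambda(x,y)\mid\alpha+\lambda w\ge0\}.
\end{equation}
A solution of \eqref{V} with $z=y$ lies in $Z_0(\lambda)$. A point of $Z_1(\lambda)$ with $w^\top g=0$ and $\nabla(\nabla_2\ell)=0$ lies in $Z_0(\lambda)$ once $s$ is replaced by $0$. Thus \cite[Theorem 3.5]{ZZ} is a statement about $Z_0(\lambda)$. Even simple problems have solutions outside this set.

\begin{exmp}[corresponding solutions with $s\ne0$]
Let $F=\frac12(x-1)^2+\frac12y^2$, $G=x^2-4$, $f=\frac12(y-x)^2$, and $g=y^2-9$. With $w=u=\alpha=0$, the two systems are solved by
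\[
(x,y,s)=\Big(\frac12,\frac12,-\frac12\Big)\quad\mbox{and}\quad (x,y,s)=\Big(\frac{\lambda+1}{2\lambda+1},\frac{\lambda}{2\lambda+1},-\frac{\lambda}{2\lambda+1}\Big),
\]
respectively. The first point gives the optimal solution of \eqref{P}. The second differs from it for every $\lambda$, by $O(1/\lambda)$.
\end{exmp}

\subsection{The limiting system}
The conditions \eqref{E2} imply
\begin{equation}\label{signs}
\alpha_ia_i=\beta_iw_i=-\lambda w_ia_i,\qquad \alpha_i\beta_i\ge\lambda^2w_ia_i\ge0\qquad(i=1,\dots,q).
\end{equation}
The equations restate complementarity, and the inequality follows by expanding $(\alpha_i+\lambda w_i)(\beta_i+\lambda a_i)\ge0$. Let $Z_\infty$ be the set of all $\xi$ that satisfy, for $\tau=0$, the conditions \eqref{E1} and
\[
0\le w\perp a\ge0,\qquad \alpha_ia_i=\beta_iw_i=0,\qquad\alpha_i\beta_i\ge0\qquad(i=1,\dots,q).
\]
These are the C-stationary points of \eqref{KKTR}, together with their multipliers. For $\xi\in Z_\infty$, put
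\[
\eta:=\{i\mid a_i>0\},\qquad\theta:=\{i\mid a_i=w_i=0\},\qquad\nu:=\{i\mid w_i>0\}.
\]
The point is \emph{S-stationary} if $\alpha_i,\beta_i\ge0$ for all $i\in\theta$. Finally, let
\[
\cN:=\{\xi\in Z_\infty\mid s\ne0\}.
\]

\section{Relationship between the optimality conditions}\label{relation}

\subsection{Qualification conditions}
Since the lower-level multipliers may be unbounded, we use the Fritz John form of the Lagrangian,
\[
\ell^\omega:=\omega_0f+\omega_1g_1+\dots+\omega_qg_q,\qquad \omega\in\R^{1+q}.
\]
Below, products such as $u_jG_j$ and $\alpha_ig_i$ are required to vanish for all $j=1,\dots,p$ and $i=1,\dots,q$.

\begin{defn}[regular bilevel program]
Problem \eqref{P} is \emph{regular} if the following four conditions hold.
\begin{itemize}
\item[(R1)] If $G\le0$, $g\le0$, $0\ne\omega\ge0$, and $\nabla_2\ell^\omega=0$, then $(s,u,\alpha)=0$ is the only solution of
\[
\nabla G^\top u+\nabla g^\top\alpha+\nabla(\nabla_2\ell^\omega)^\top s=0,\qquad u_jG_j=\alpha_ig_i=\omega_i\nabla_2g_i^\top s=0.
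\]
\item[(R2)] At every $\xi\in\cN$, we have $u_j>0$ for $j\in J$ and $\alpha_i\beta_i>0$ for $i\in\theta$, and the Jacobian of
\[
\big(L_0,\ \nabla_2\ell,\ G_J,\ u_{J^c},\ a_{\theta\cup\nu},\ \alpha_\eta,\ w_{\eta\cup\theta},\ \beta_\nu\big)
\]
with respect to $\xi$ is nonsingular.
\item[(R3)] There is no $(x,y,\omega,s,u,\alpha)$ with $G\le0$, $g\le0$, $0\ne\omega\ge0$, $\omega_0=0$, $s\ne0$, and
\begin{gather*}
\nabla F+\nabla G^\top u+\nabla g^\top\alpha+\nabla(\nabla_2\ell^\omega)^\top s=0,\qquad\nabla_2\ell^\omega=0,\qquad\nabla_2f^\top s=0,\\
u_jG_j=\alpha_ig_i=\omega_ig_i=\omega_i\nabla_2g_i^\top s=0.
\end{gather*}
\item[(R4)] At every critical quadruple, we have $u_j>0$ for $j\in J$ and $\alpha_i\ne0$ for $i\in I$, and the Jacobian of
\begin{equation}\label{R4map}
\big(\nabla F+\nabla G^\top u+\nabla g^\top\alpha,\ G_J,\ u_{J^c},\ g_I,\ \alpha_{I^c}\big)
\end{equation}
with respect to $(x,y,u,\alpha)$ is nonsingular. Moreover, any $m$ or fewer of the vectors $\nabla_2f$, $\nabla_2g_i$ $(i\in I)$ are linearly independent.
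\end{itemize}
\end{defn}

At a feasible point of \eqref{KKTR}, (R1) with $\omega=(1,w)$ is MPCC-LICQ, and (R2) is the usual nondegeneracy of a C-stationary point. Conditions (R1), (R2), and (R4) are modelled on the generic properties in \cite{BS,SSt}. Condition (R3) controls solutions at infinity and is automatic under the lower-level MFCQ. We prove genericity in the form we need, for the perturbed data
\begin{equation}\label{pert}
F+c^\top(x,y),\qquad G+d,\qquad f+e^\top y,\qquad g+b+Dy,
\end{equation}
with parameter $\pi:=(c,d,e,b,D)$. These perturbations preserve lower-level convexity and the independence of $G$ from $y$.

\begin{thm}[regularity is generic]\label{generic}
If $F,G,f,g$ are $\mathcal C^\infty$, then the problem with data \eqref{pert} is regular for Lebesgue almost every $\pi$.
\end{thm}
\begin{proof}
Let $h(\zeta,\pi)$ be a $\mathcal C^\infty$ vector function with surjective derivative everywhere, where $\zeta$ ranges over an open subset of $\R^k$. Apply the parametric transversality theorem \cite[Chapter 2, \S3]{GP} to each subfamily of the components of $h$. This gives the following principle.
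\begin{itemize}
\item[(T)] For almost every $\pi$ and every $\zeta$, the components of $h(\cdot,\pi)$ that vanish at $\zeta$ have linearly independent gradients there. In particular, at most $k$ of them vanish.
\end{itemize}
We describe $h$ by a list of entries $[\mbox{block};\mbox{variables}]$. In each entry, the derivative of the block with respect to the listed variables is surjective, and the earlier blocks do not depend on these variables. The derivative of $h$ is then surjective.

For (R1), rescaling $\omega$ and $s$ reciprocally allows us to fix $\omega_0\in\{0,1\}$. Put $\omega':=(\omega_1,\dots,\omega_q)$, take $\zeta=(x,y,\omega')$ with $\omega\ne0$, and use
\[
[\omega';\omega'],\quad[\nabla_2\ell^\omega;e,D],\quad[g;b],\quad[G;d].
\]
A solution of the system in (R1) is a linear relation among the gradients of the vanishing components, in which $\omega_i$ has the coefficient $-\nabla_2g_i^\top s$. By (T), it is zero.

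For (R2), take $\zeta=\xi$ with $s\ne0$ and use, with $\tau=0$,
\begin{equation}\label{list2}
[(u,w,\alpha);u,w,\alpha],\quad[\beta;D],\quad[a;b],\quad[G;d],\quad[\nabla_2\ell(x,z,w);e],\quad[L_\tau;c].
\end{equation}
At a point of $\cN$, the last two blocks vanish, as does at least one member of each of the pairs $(u_j,G_j)$, $(\alpha_i,a_i)$, and $(w_i,\beta_i)$. This accounts for $N$ components. By (T), exactly one member of each pair vanishes and the $N$ gradients are independent. This gives (R2).

For (R3), we may assume after rescaling that $\omega_l=1$ for a fixed $l\ge1$. There remain $N-1$ unknowns, subject to $s\ne0$. Let $\omega''$ collect the components of $\omega'$ other than $\omega_l$, and use
\begin{gather*}
[(u,\alpha,\omega'');u,\alpha,\omega''],\quad[(\nabla_2g_i^\top s)_{i\ne l};\mbox{rows $i\ne l$ of }D],\quad[\nabla_2\ell^\omega;\mbox{row $l$ of }D],\\
[\nabla_2f^\top s;e],\quad[g;b],\quad[G;d],\quad[\nabla F+\nabla G^\top u+\nabla g^\top\alpha+\nabla(\nabla_2\ell^\omega)^\top s;c].
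\end{gather*}
At a point violating (R3), at least $(n+m)+m+1+p+q+(q-1)=N$ components would vanish. This is excluded by (T).

For (R4), take $\zeta=(x,y,u,\alpha)$ and use
\begin{equation}\label{list4}
[(u,\alpha);u,\alpha],\quad[g;b],\quad[G;d],\quad[\nabla F+\nabla G^\top u+\nabla g^\top\alpha;c].
\end{equation}
At a critical quadruple, at least as many components vanish as there are unknowns, so the first part of (R4) follows as for (R2). If the second part fails, then $\nabla_2\ell^\omega=0$ for some $\omega$ with at most $m$ nonzero components, one of which equals $1$. Fix the support and the normalized component, add the other components in the support to $\zeta$, and insert $[\nabla_2\ell^\omega;e,D]$ after the first entry of \eqref{list4}. This adds at most $m-1$ unknowns and $m$ vanishing components, which (T) excludes.

We have used (T) finitely many times, so the exceptional parameters form a null set.
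\end{proof}

\subsection{Optimality conditions for large penalty parameters}
In the lemmas of this subsection, \eqref{P} is regular and the set
\[
\Omega:=\{(x,y,z)\mid G(x,y)\le0,\ g(x,y)\le0,\ g(x,z)\le0\}
\]
is bounded. Every solution of either system has $(x,y,z)\in\Omega$. We measure its infeasibility by
\[
r(\xi):=w^\top a+\|y-z\|,\qquad\mbox{and put}\qquad Z_j^\delta(\lambda):=\{\xi\in Z_j(\lambda)\mid r(\xi)\le\delta\}\quad(j=1,2).
\]
Note that $r=0$ on $Z_0(\lambda)$. The following condition is assumed only where stated:
\begin{equation}\label{C}\tag{C}
\mbox{the lower level is convex and $G$ is independent of $y$.}
\end{equation}
This is the setting in which Dempe and Dutta \cite{DD} compare \eqref{KKTR} with \eqref{P}, but without their lower-level constraint qualification.

Fix $j\in\{1,2\}$. A sequence $\xi^k\in Z_j(\lambda_k)$ with $\lambda_k\to\infty$ is called \emph{admissible} if $r(\xi^k)\to0$ or if \eqref{C} holds. Omitting the index $k$, we normalize it by
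\[
\kappa:=1+\|w\|,\qquad\omega:=(1,w)/\kappa,\qquad\sigma:=\kappa s,\qquad\mu:=\kappa\lambda,\qquad\hat\beta:=\kappa\beta=A_\tau\sigma,\qquad\hat B:=B_\tau/\kappa.
\]
Thus $\mu\to\infty$, the vector $\omega$ is bounded and bounded away from zero, and $\hat B$ is the average of $\nabla(\nabla_2\ell^\omega)(x,\cdot)$ over the segment $[z,y]$. From \eqref{E1} and \eqref{signs}, we obtain
\begin{gather}
\nabla F+\nabla G^\top u+\nabla g^\top\alpha+\hat B^\top\sigma=0,\qquad\nabla_2\ell^\omega(x,z)=0,\label{N1}\\
\alpha_ia_i=\hat\beta_i\omega_i=-\mu\omega_ia_i,\qquad\alpha_i\hat\beta_i\ge\mu^2\omega_ia_i\ge0\qquad(i=1,\dots,q).\label{N2}
\end{gather}

\begin{lem}[boundedness of the normalized multipliers]\label{bounded}
Along every admissible sequence, $(\sigma,u,\alpha)$ is bounded.
\end{lem}
\begin{proof}
Suppose not. Along a subsequence, $M:=\|(\sigma,u,\alpha)\|\to\infty$,
\[
(x,y,z,\omega)\to(\bar x,\bar y,\bar z,\bar\omega),\qquad\mbox{and}\qquad(\sigma,u,\alpha)/M\to(\bar\sigma,\bar u,\bar\alpha)\ne0.
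\]
It suffices to prove the following three statements:
\begin{itemize}
\item[(a)] $\alpha_ia_i/M=\hat\beta_i\omega_i/M\to0$ for $i=1,\dots,q$;
\item[(b)] $\nabla_2\ell^{\bar\omega}(\bar x,\bar y)=0$;
\item[(c)] $\hat B^\top\sigma/M\to\nabla(\nabla_2\ell^{\bar\omega})(\bar x,\bar y)^\top\bar\sigma$, and $\hat\beta_i/M\to\nabla_2g_i(\bar x,\bar y)^\top\bar\sigma$ for all $i\ge1$ with $\bar\omega_i>0$.
\end{itemize}
Indeed, dividing the first equation of \eqref{N1} and the complementarity condition for $u$ by $M$, we then see that $(\bar\sigma,\bar u,\bar\alpha)$ violates (R1) at $(\bar x,\bar y,\bar\omega)$.

If $\bar y=\bar z$, then (b) and (c) hold by continuity. If $w^\top a\to0$, then (a) holds, because $\alpha_i/M$ and $\hat\beta_i/M$ are bounded and one of $a_i$, $\omega_i$ tends to zero. This settles the case $r\to0$. From now on, let \eqref{C} hold.

Suppose that $j=1$. Then $z=y$, and only (a) remains. Multiplying the $y$-component of the first equation in \eqref{N1} by $\sigma$ and using convexity gives
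\[
\alpha^\top\hat\beta=-\nabla_2F^\top\sigma-\sigma^\top\nabla^2_{22}\ell^\omega\sigma\le\|\nabla_2F\|\,M.
\]
By \eqref{N2}, $|\alpha_ia_i|\le\alpha_i\hat\beta_i/\mu\le\alpha^\top\hat\beta/\mu=O(M/\mu)$, which proves (a).

Suppose that $j=2$. By \eqref{V}, the convex function $\lambda f(x,\cdot)+v^\top g(x,\cdot)$ has gradient $-\nabla_2F$ at $y$. Since $v^\top g(x,y)=0\ge v^\top g(x,z)$ and $w^\top g(x,z)=0$, it follows that
\[
\big[\ell(x,y,w)-\ell(x,z,w)\big]+w^\top a=f(x,y)-f(x,z)\le-\nabla_2F^\top(y-z)/\lambda\to0.
\]
The bracket is nonnegative, because $z$ minimizes the convex function $\ell(x,\cdot,w)$. Hence $w^\top a\to0$, which proves (a). The bracket also tends to zero. Dividing it by $\kappa$ shows that $\bar y$, like $\bar z$, minimizes $\ell^{\bar\omega}(\bar x,\cdot)$. This proves (b).

It remains to prove (c) when $\Delta:=\bar y-\bar z\ne0$. As $\sigma=\mu(y-z)$, the vector $\bar\sigma$ is a multiple of $\Delta$. The function $\ell^{\bar\omega}(\bar x,\cdot)$ is constant on $[\bar z,\bar y]$ and is a nonnegative combination of convex functions. Therefore each $g_i(\bar x,\cdot)$ with $\bar\omega_i>0$ is affine on this segment, which gives the second part of (c). For the first part, consider the $\mathcal C^1$ function
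\[
\chi:=\Delta^\top\nabla^2_{22}\ell^{\bar\omega}\,\Delta.
\]
It is nonnegative on $\R^{n+m}$ and vanishes on $\{\bar x\}\times[\bar z,\bar y]$. Its full gradient therefore vanishes on that segment, so
\[
\frac{d}{d\rho}\,\nabla(\nabla_2\ell^{\bar\omega})(\bar x,\bar z+\rho\Delta)^\top\Delta=\nabla\chi(\bar x,\bar z+\rho\Delta)=0\qquad(0\le\rho\le1).
\]
Thus the average of $\nabla(\nabla_2\ell^{\bar\omega})^\top\bar\sigma$ over the segment equals its value at $(\bar x,\bar y)$, as required.
\end{proof}

The next lemma shows that solutions with $s\ne0$ can neither escape to infinity nor approach the subspace $s=0$.

\begin{lem}[limits of solutions with $s\ne0$]\label{limits}
Every admissible sequence with $s^k\ne0$ for all $k$ has a subsequence that converges to a point of $\cN$.
\end{lem}
\begin{proof}
By Lemma \ref{bounded}, we may assume that $(x,y,\omega,\sigma,u,\alpha)\to(\bar x,\bar y,\bar\omega,\bar\sigma,\bar u,\bar\alpha)$. From $\|y-z\|\le\|\sigma\|/\mu$ and \eqref{N2}, we get
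\begin{equation}\label{rates}
y-z=O(1/\mu),\qquad\alpha_ia_i=\hat\beta_i\omega_i=-\mu\omega_ia_i=O(1/\mu).
\end{equation}
Passing to the limit, we find that at $(\bar x,\bar y)$,
\begin{equation}\label{lim}
\begin{gathered}
\nabla F+\nabla G^\top\bar u+\nabla g^\top\bar\alpha+\nabla(\nabla_2\ell^{\bar\omega})^\top\bar\sigma=0,\qquad\nabla_2\ell^{\bar\omega}=0,\qquad0\le\bar u\perp-G\ge0,\\
g\le0,\qquad\bar\alpha_ig_i=\bar\omega_ig_i=\bar\omega_i\nabla_2g_i^\top\bar\sigma=0,\qquad\bar\alpha_i\nabla_2g_i^\top\bar\sigma\ge0.
\end{gathered}
\end{equation}

We first show that $\bar\sigma\ne0$. Otherwise $(\bar x,\bar y,\bar u,\bar\alpha)$ is a critical quadruple, and $T:=\{i\ge1\mid\bar\omega_i>0\}$ is a subset of its active set $I$. By (R4), the linear relation $\nabla_2\ell^{\bar\omega}=0$ involves at least $m+1$ vectors. Hence $|T|\ge m$, and $\nabla_2g_T(\bar x,\bar y)$ has rank $m$, again by (R4). For $i\in T$ and large $k$, we have $w_i>0$ and $\alpha_i+\lambda w_i=\alpha_i+\mu\omega_i>0$. Then \eqref{E2} gives $a_i=0$ and $\beta_i=0$. So the rows of $A_\tau$ indexed by $T$ annihilate $s$. They converge to $\nabla_2g_T(\bar x,\bar y)$, and hence $s^k=0$ for large $k$, a contradiction.

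Next we show that $\bar\omega_0>0$. By \eqref{rates}, $\nabla_2g(x,z)\sigma=\hat\beta+O(1/\mu)$. Multiplying $\nabla_2\ell(x,z,w)=0$ by $\sigma$ and using \eqref{rates} once more, we obtain
\[
\nabla_2f(x,z)^\top\sigma=-\kappa\sum_{i=1}^q\omega_i\big(\hat\beta_i+O(1/\mu)\big)=O(\kappa/\mu)=O(1/\lambda).
\]
Thus $\nabla_2f(\bar x,\bar y)^\top\bar\sigma=0$. If $\bar\omega_0$ were zero, this equation and \eqref{lim} would contradict (R3).

Consequently, $\kappa\to1/\bar\omega_0$ and $\xi^k$ converges. The limit has $s=\bar\omega_0\bar\sigma\ne0$, and it lies in $Z_\infty$ by \eqref{lim}.
\end{proof}

We call a solution of \eqref{E1}--\eqref{E2} \emph{nondegenerate} if exactly one member of each complementarity pair vanishes, and these members, together with $L_\tau$ and $\nabla_2\ell(x,z,w)$, have a nonsingular Jacobian with respect to $\xi$.

\begin{lem}[solutions near a point of $\cN$]\label{branch}
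Every $\bar\xi\in\cN$ has a neighbourhood $U$ with the following properties. First, $U\cap Z_\infty=\{\bar\xi\}$. Second, for $j=1,2$ and all large $\lambda$, the set $U\cap Z_j(\lambda)$ consists of one point $\xi_j(\lambda;\bar\xi)=\bar\xi+O(1/\lambda)$. This point is nondegenerate, and its components $(x,y)$ satisfy
\begin{equation}\label{expansion}
F(x,y)=F(\bar x,\bar y)-\frac{2\gamma}{\lambda}-\tau\,\bar s^\top\nabla^2_{22}\ell(\bar x,\bar y,\bar w)\,\bar s+O(\lambda^{-2}),\qquad\gamma:=\sum_{i\in\theta:\ \bar\alpha_i<0}\bar\alpha_i\bar\beta_i.
\end{equation}
Moreover, $\xi_1(\lambda;\bar\xi)=\bar\xi$ if and only if $\bar\xi$ is S-stationary.
\end{lem}
\begin{proof}
All index sets refer to $\bar\xi$. By (R2), $\theta$ splits into $\theta^+$, where $\bar\alpha_i,\bar\beta_i>0$, and $\theta^-$, where $\bar\alpha_i,\bar\beta_i<0$. Put $\varepsilon:=1/\lambda$. Take a bounded neighbourhood $U$ on which, for small $\tau$, those of $G_j,u_j,a_i,w_i,\alpha_i,\beta_i$ that are nonzero at $\bar\xi$ keep their signs and stay away from zero. On $U$, the last condition of \eqref{E1} is equivalent to $G_J=0$, $u_{J^c}=0$. For large $\lambda$, the $i$th conditions in \eqref{E2} force two members to be positive, and are therefore equivalent to two equations:
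\[
\begin{array}{l|l|l}
&\mbox{positive members}&\mbox{equivalent equations}\\\hline
i\in\eta&a_i,\quad\beta_i+\lambda a_i&\alpha_i=0,\quad w_i=0\\
i\in\nu&\alpha_i+\lambda w_i,\quad w_i&a_i=0,\quad\beta_i=0\\
i\in\theta^+&\alpha_i+\lambda w_i,\quad\beta_i+\lambda a_i&a_i=0,\quad w_i=0\\
i\in\theta^-&a_i,\quad w_i&a_i+\varepsilon\beta_i=0,\quad w_i+\varepsilon\alpha_i=0
\end{array}
\]
In the first two rows, positivity holds because $\lambda$ is large. In the third, it follows from $a_i,w_i\ge0$. In the fourth, it follows from $\lambda a_i\ge-\beta_i>0$ and $\lambda w_i\ge-\alpha_i>0$. Conversely, in each row the equations imply the stated positivity, and hence the $i$th conditions in \eqref{E2}.

On $U$, the system \eqref{E1}--\eqref{E2} is thus equivalent to a square $\mathcal C^1$ system $\Theta(\xi,\varepsilon,\tau)=0$, where $\Theta(\cdot,0,0)$ is the map in (R2). After shrinking $U$, the implicit function theorem gives a unique solution $\xi(\varepsilon,\tau)\in U$ for small $(\varepsilon,\tau)$, and this solution is $\mathcal C^1$. Every point of $U\cap Z_\infty$ solves $\Theta(\xi,0,0)=0$ and so equals $\bar\xi$. We set $\xi_1(\lambda;\bar\xi):=\xi(\varepsilon,0)$ and $\xi_2(\lambda;\bar\xi):=\xi(\varepsilon,\varepsilon)$. These points are nondegenerate, because in each row the two vanishing members are an invertible linear combination of the two functions in the last column. The table also shows that $\bar\xi$ solves $\Theta(\xi,\varepsilon,0)=0$ if and only if $\theta^-=\emptyset$.

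To prove \eqref{expansion}, consider the $\mathcal C^2$ function
\[
\mathcal L(x,y,w):=F+\bar u^\top G+\bar\alpha^\top g-\bar\beta^\top w+\bar s^\top\nabla_2\ell(x,y,w).
\]
At $(\bar x,\bar y,\bar w)$, it has the value $F(\bar x,\bar y)$ and zero gradient. Hence $\mathcal L=F(\bar x,\bar y)+O(\varepsilon^2)$ at $\xi_j(\lambda;\bar\xi)$. At that point $\bar u^\top G=0$, and the table shows that $\bar\alpha^\top g$ and $-\bar\beta^\top w$ both equal $\varepsilon\gamma+O(\varepsilon^2)$. Finally, $\nabla_2\ell(x,y-\tau s,w)=0$ gives $\nabla_2\ell(x,y,w)=\tau\nabla^2_{22}\ell(\bar x,\bar y,\bar w)\bar s+O(\varepsilon^2)$. Substituting these expressions yields \eqref{expansion}.
\end{proof}

For $\xi\in Z_0(\lambda)$, we define
\[
K(\xi):=\{i\mid w_i>0,\ \alpha_i+\lambda w_i>0\}\subseteq I.
\]

\begin{lem}[solutions with $s=0$]\label{zero}
There are finitely many critical quadruples with $\Lambda(x,y)\ne\emptyset$. For each of them, $|I|\ge m$ and $\dim\Lambda(x,y)=|I|-m$. For all large $\lambda$, each associated polyhedron $P(\lambda)$ is nonempty and has dimension $|I|-m$, and $|K(\xi)|\ge m$ for every $\xi\in Z_0(\lambda)$.
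\end{lem}
\begin{proof}
Suppose that there is a sequence of distinct such quadruples, and choose $w^k\in\Lambda(x^k,y^k)$. Along a subsequence, $(x^k,y^k)$ and $(1,w^k)/(1+\|w^k\|)$ converge to a point at which (R1) applies. Taking $s=0$ in (R1) shows that the active gradients of $G$ and $g$ are linearly independent there. Hence $(u^k,\alpha^k)$ is bounded, and the quadruples accumulate at a critical quadruple. All nearby critical quadruples are zeros of its map \eqref{R4map}, so it is isolated by (R4). This is a contradiction.

Now fix one of the quadruples. By (R4), $\nabla_2f$ has positive distance from the span of any $m-1$ or fewer of the vectors $\nabla_2g_i$, $i\in I$. For $w\in\Lambda(x,y)$, we have $-\nabla_2f=\sum_{i\in I}w_i\nabla_2g_i$. Hence there is $c_0>0$ such that every $w\in\Lambda(x,y)$ has at least $m$ components that are not smaller than $c_0$. This gives $|I|\ge m$, and $|K(\xi)|\ge m$ whenever $\lambda>\|\alpha\|/c_0$.

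The gradients belonging to $m$ such components form a basis of $\R^m$. We can therefore increase the other components in $I$ slightly and compensate in these $m$ components. This produces $w^\circ\in\Lambda(x,y)$ with $w_I^\circ>0$. For large $\lambda$, we also have $\alpha_I+\lambda w^\circ_I>0$. Thus $\Lambda(x,y)$ and $P(\lambda)$ have nonempty interior in the affine space $\{w\mid\nabla_2\ell(x,y,w)=0,\ w_{I^c}=0\}$, whose dimension is $|I|-m$.
\end{proof}

We can now prove the main result.

\begin{thm}[equivalence of the KKT and LLVF systems]\label{main}
Let \eqref{P} be regular and let $\Omega$ be bounded. Then $\cN$ is finite, and there are constants $\delta,\lambda_0,C>0$ such that the following statements hold for all $\lambda\ge\lambda_0$.
\begin{itemize}
\item[(i)] The set $Z_0(\lambda)$ is a finite disjoint union of convex polyhedra, and
\[
Z_j^\delta(\lambda)=Z_0(\lambda)\cup\{\xi_j(\lambda;\bar\xi)\mid\bar\xi\in\cN\}\qquad(j=1,2).
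\]
For each $j$, the points $\xi_j(\lambda;\bar\xi)$ are distinct, lie outside $Z_0(\lambda)$, are nondegenerate, and satisfy \eqref{expansion}.
\item[(ii)] Let $h_\lambda$ be the identity on $Z_0(\lambda)$, and let $h_\lambda(\xi_1(\lambda;\bar\xi)):=\xi_2(\lambda;\bar\xi)$. Then $h_\lambda$ is a homeomorphism from $Z_1^\delta(\lambda)$ onto $Z_2^\delta(\lambda)$, and
\[
\|h_\lambda(\xi)-\xi\|\le C/\lambda\qquad\mbox{for all }\xi\in Z_1^\delta(\lambda).
\]
\item[(iii)] If \eqref{C} holds, then $Z_j^\delta(\lambda)=Z_j(\lambda)$ for $j=1,2$. In this case, $h_\lambda$ is a homeomorphism between the entire solution sets of \eqref{K} and \eqref{V}.
\end{itemize}
In particular, for $\mathcal C^\infty$ data, these conclusions hold for almost every perturbation \eqref{pert} for which $\Omega$ is bounded.
\end{thm}
\begin{proof}
By Lemma \ref{branch} and \eqref{signs}, $r(\xi_j(\lambda;\bar\xi))=O(1/\lambda)$ for each $\bar\xi\in\cN$. Suppose that $\cN$ contains a sequence of distinct points $\bar\xi^k$. Choose $\lambda_k\ge k$ so large that $\xi^k:=\xi_1(\lambda_k;\bar\xi^k)$ satisfies $s^k\ne0$, $r(\xi^k)\le1/k$, and $\|\xi^k-\bar\xi^k\|\le1/k$. By Lemma \ref{limits}, the points $\bar\xi^k$ accumulate at a point of $\cN$. That point is isolated by Lemma \ref{branch}, a contradiction. So $\cN$ is finite.

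We claim that, for some $\delta>0$ and all large $\lambda$, every point of $Z_j^\delta(\lambda)$ with $s\ne0$ is one of the points $\xi_j(\lambda;\bar\xi)$. Otherwise, there are $\lambda_k\to\infty$ and $\xi^k\in Z_j^{1/k}(\lambda_k)$ with $s^k\ne0$ that are not of this form. By Lemma \ref{limits}, a subsequence converges to some $\bar\xi\in\cN$. This contradicts the uniqueness in Lemma \ref{branch}. Under \eqref{C}, admissibility needs no bound on $r$, so the same argument proves the claim with $Z_j(\lambda)$ in place of $Z_j^\delta(\lambda)$.

Conversely, $Z_0(\lambda)\subseteq Z_j^\delta(\lambda)$. For large $\lambda$, the finitely many points $\xi_j(\lambda;\bar\xi)$ are distinct and have $s\ne0$ and $r\le\delta$. Together with Lemmas \ref{branch} and \ref{zero}, this proves (i) and (iii).

By (i), each $Z_j^\delta(\lambda)$ is the union of the closed set $Z_0(\lambda)$ and $|\cN|$ further points. Hence $h_\lambda$ is a homeomorphism. The estimate in (ii) follows from $\xi_j(\lambda;\bar\xi)=\bar\xi+O(1/\lambda)$.
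\end{proof}

Formula \eqref{expansion} answers (Q3). Near $\bar\xi\in\cN$, the leading errors in $F$ are $-2\gamma/\lambda$ for the KKT system and $-(2\gamma+\bar s^\top\nabla^2_{22}\ell\,\bar s)/\lambda$ for the LLVF system. Here $\gamma\ge0$, and the additional term is nonnegative if the lower level is convex.

The following examples show that regularity and both parts of \eqref{C} are needed. In each of them, $\Omega$ is bounded.

\begin{exmp}[regularity is needed, and so is the perturbation $D$]
Let $n=3$, $m=1$, and
\[
F=x_3-3y,\qquad G=\|x\|^2-1,\qquad f=-x_3y,\qquad g=\big(y^2-x_1,\ \exp(y)-y-1-x_2\big)^\top.
\]
Condition \eqref{C} holds. The point with $x=0$, $y=0$, $w=(1,1)$, $s=1$, $u=0$, and $\alpha=0$ lies in $Z_1(\lambda)$ for all $\lambda>0$ and has $r=0$. For $\lambda\ge1$, a point of $Z_2(\lambda)$ within distance $1/3$ of it would have $w>0$, $v>0$, and $y\ne z$. Then $g(x,y)=g(x,z)=0$. The first component gives $z=-y$, and the second gives $\sinh y=y$. So $y=z=0$, a contradiction. Thus Theorem \ref{main}(ii) fails.

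It also fails for all small perturbations \eqref{pert} with $D=0$. The solution of the KKT system then moves to $x=(b_1,b_2,e)$, $y=0$, $u=0$, $\alpha=(c_1,c_2)$, $s=1+c_3$, $w_1=w_2=(3-c_4)/(3s)$, and the argument is unchanged.
\end{exmp}

\begin{exmp}[convexity is needed for the entire solution sets]
Let $F=-x$, $G=x^2-1$, $f=xy-y^2$, and $g=y^2-1$. For $\lambda\ge1$, system \eqref{V} is solved by
\[
(x,y,z,u,v,w)=\big(-1,\ 1,\ -1,\ \lambda-\tfrac12,\ \tfrac32\lambda,\ \tfrac12\big).
\]
No solution of \eqref{K} has $(x,y)$ near $(-1,1)$. Indeed, $\nabla_2\ell=x-2y+2yw=0$ would give $w>0$, and the $x$-component of the first equation would give $s=1-2xu>0$. Then $t=2ys-\lambda g>0$, contrary to $wt=0$. Under a small perturbation \eqref{pert}, take $x,y,z$ at the perturbed endpoints of the feasible intervals. All the strict signs above persist, so both conclusions remain true. By Theorem \ref{generic}, they also occur for regular problems.
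\end{exmp}

\begin{exmp}[coupling constraints can separate the entire solution sets]
Let $F=0$, $G=x^2+(y-2)^2-1$, $f=y^2$, and $g=y^2-16$. Then $Z_1(\lambda)=\emptyset$, because $\nabla_2\ell=2y(1+w)>0$ whenever $G\le0$ and $w\ge0$. In contrast, \eqref{V} has a solution: let $(x,y)$ minimize $F+\lambda f$ on the disc $G\le0$, with multiplier $u$, let $z$ minimize $f$, and put $v=w=0$. Both arguments apply after any small perturbation \eqref{pert}.
\end{exmp}

\section{Regularity for semismooth Newton-type methods}\label{newton}

Following \cite{ZZ}, we replace each complementarity pair in \eqref{K} and \eqref{V} by an equation, using the Fischer-Burmeister function $\fb(t_1,t_2):=\sqrt{t_1^2+t_2^2}-t_1-t_2$. This gives square systems $\Phi_1^\lambda=0$ and $\Phi_2^\lambda=0$. They agree with those of \cite[Section 4]{ZZ} up to the signs of variables and the order and scaling of equations. We identify their solutions with the points of $Z_1(\lambda)$ and $Z_2(\lambda)$.

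The map $\Phi_j^\lambda$ is \emph{CD-regular} at a solution if every matrix in its Clarke generalized Jacobian there is nonsingular. This is the regularity hypothesis for fast local convergence of the Newton methods in \cite{FZZ,ZZ}. By Clarke's inverse function theorem \cite[Theorem 7.1.1]{Cl}, a CD-regular solution is isolated. A \emph{local error bound} holds at a solution if, near it, the distance to the solution set is $O(\|\Phi_j^\lambda\|)$.

\begin{lem}[regularity at nondegenerate solutions]\label{nondeg}
At a nondegenerate point of $Z_j(\lambda)$, the map $\Phi_j^\lambda$ is CD-regular and a local error bound holds.
\end{lem}
\begin{proof}
At $(0,t_2)$ with $t_2>0$, the function $\fb$ is smooth and has gradient $(-1,0)$, and symmetrically at $(t_1,0)$. Hence $\Phi_j^\lambda$ is $\mathcal C^1$ near the solution, and each Fischer-Burmeister row of its Jacobian is minus the gradient of the vanishing member. For $j=1$, substitute $v=\alpha+\lambda w$ and use the rows of $t-\beta-\lambda a$ to eliminate $t$. For $j=2$, use the invertible linear substitution and the identities in the proof of Theorem \ref{common}. In both cases, invertible row operations reduce the Jacobian to the one in the definition of nondegeneracy. So it is nonsingular, and both assertions follow.
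\end{proof}

\begin{lem}[regularity at solutions with $s=0$]\label{regzero}
Let {\rm(R4)} hold, let $\lambda>0$, and let $\bar\xi\in Z_0(\lambda)$ satisfy $|K(\bar\xi)|\ge m$. Then both systems satisfy a local error bound at $\bar\xi$. If $|I|=m$, then $\bar\xi$ is nondegenerate for both systems. If $|I|>m$, then $\bar\xi$ is not isolated in $Z_0(\lambda)$.
\end{lem}
\begin{proof}
Choose $K\subseteq K(\bar\xi)$ with $|K|=m$. By (R4), the matrix $\nabla_2g_K(\bar x,\bar y)$ is nonsingular. If $|I|>m$, we can increase $\bar w_i$ for some $i\in I\setminus K$ and compensate in the components $K$. This gives a segment in $P(\lambda)$ starting at $\bar w$.

If $|I|=m$, then $K=I$ and exactly one member of each pair vanishes. Up to invertible linear combinations, the vanishing members are $G_J$, $u_{J^c}$, $a_I$, $\beta_I$, $\alpha_{I^c}$, and $w_{I^c}$. Let $\dot\xi$ lie in the kernel of the Jacobian in the definition of nondegeneracy. Since $\bar s=0$, the rows of $\beta_I$ give $\nabla_2g_I\dot s=0$, so $\dot s=0$. The derivative of $B_\tau^\top s$ in the direction $\dot\xi$ then vanishes. Hence $(\dot x,\dot y,\dot u,\dot\alpha)$ lies in the kernel of the Jacobian of \eqref{R4map}, and is zero. Finally, $\dot w_{I^c}=0$, and the rows of $\nabla_2\ell$ give $\nabla_2g_I^\top\dot w_I=0$. Thus $\dot\xi=0$.

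For the error bound, take a point near the solution and let $\varrho$ be the norm of $\Phi_j^\lambda$ there. Constants may depend on $\lambda$. We use the inequality $(2-\sqrt2)|\min\{t_1,t_2\}|\le|\fb(t_1,t_2)|$ from \cite{Ts}, the identities in the proof of Theorem \ref{common}, and, for $j=1$, the relation $t=\beta+\lambda a+O(\varrho)$. They show that $L_\tau$, $\nabla_2\ell(x,z,w)$, and the minimum of each pair in \eqref{E1}--\eqref{E2} are $O(\varrho)$. So, if one member of a pair is positive at $\bar\xi$, the other is $O(\varrho)$.

For $i\in K$, this gives $a_i=O(\varrho)$ and $\beta_i=O(\varrho)$. The rows $K$ of $A_\tau$ are close to $\nabla_2g_K(\bar x,\bar y)$, so $s=O(\varrho)$ and $\beta=O(\varrho)$. For $i\in I$, we have $\bar\alpha_i\ne0$, so $\bar\alpha_i+\lambda\bar w_i>0$ or $\bar w_i>0$. In either case, $a_i=O(\varrho)$. For $i\notin I$, both $w_i$ and $\alpha_i$ are $O(\varrho)$. The same is true of $G_J$ and $u_{J^c}$. Thus the map \eqref{R4map} is $O(\varrho)$, and (R4) gives
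\[
(x,y,u,\alpha)=(\bar x,\bar y,\bar u,\bar\alpha)+O(\varrho).
\]
It follows that $w$ violates the linear conditions defining $P(\lambda)$ in \eqref{poly} by $O(\varrho)$. By Hoffman's lemma \cite{Ho}, the distance to a nonempty polyhedron is at most a constant times this violation. The point is therefore within $O(\varrho)$ of a solution.
\end{proof}

\begin{thm}[the equivalence preserves CD-regularity]\label{cd}
Let \eqref{P} be regular and let $\Omega$ be bounded. For all large $\lambda$ and every $\xi\in Z_1^\delta(\lambda)$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\Phi_1^\lambda$ is CD-regular at $\xi$;
\item[(ii)] $\Phi_2^\lambda$ is CD-regular at $h_\lambda(\xi)$;
\item[(iii)] $\xi$ is an isolated solution;
\item[(iv)] $s\ne0$, or exactly $m$ lower-level constraints are active at $(x,y)$.
\end{itemize}
Moreover, $\Phi_j^\lambda$ satisfies a local error bound at every point of $Z_j^\delta(\lambda)$, $j=1,2$.
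\end{thm}
\begin{proof}
If $s\ne0$, then $\xi$ and $h_\lambda(\xi)$ are nondegenerate by Theorem \ref{main}, and Lemma \ref{nondeg} applies. If $s=0$, then $h_\lambda(\xi)=\xi$, and $|I|\ge|K(\xi)|\ge m$ by Lemma \ref{zero}. Lemmas \ref{nondeg} and \ref{regzero} then give the error bound. They also show that all four statements hold when $|I|=m$ and that all four fail when $|I|>m$.
\end{proof}

For generic data, the same criterion is valid at any fixed penalty parameter, without convexity or boundedness.

\begin{thm}[the two systems have the same singular solutions]\label{fixed}
Let $F,G,f,g$ be $\mathcal C^\infty$ and let $\lambda>0$. For almost every perturbation \eqref{pert} and for $j=1,2$, a local error bound holds at every point of $Z_j(\lambda)$, and the solutions at which $\Phi_j^\lambda$ is not CD-regular are exactly the points of $Z_0(\lambda)$ with $|I|>m$.
\end{thm}
\begin{proof}
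On the set $s\ne0$, the map \eqref{list2} has surjective derivative for $\tau=0$ and for $\tau=1/\lambda$, since the perturbation adds $Ds$ to $\beta$ in both cases. This remains true when its blocks $\alpha$ and $\beta$ are replaced by $\alpha+\lambda w$ and $\beta+\lambda a$. At a solution, at least $N$ of the resulting components vanish. By (T), for almost every $\pi$, all solutions with $s\ne0$ are nondegenerate.

Next, suppose that $\xi\in Z_0(\lambda)$ has $|K(\xi)|<m$. For $i\notin K(\xi)$, we have $w_i=0$ or $w_i=-\alpha_i/\lambda$. Fix the set $K(\xi)$ and one of these alternatives for each $i$ outside it. Add the components $w_i$, $i\in K(\xi)$, to the unknowns of \eqref{list4}, and insert $[\nabla_2\ell(x,y,w);e]$ after the first entry. This adds fewer than $m$ unknowns and $m$ vanishing components. By (T), for almost every $\pi$, no such $\xi$ exists. Condition (R4) also holds for almost every $\pi$, so Lemmas \ref{nondeg} and \ref{regzero} complete the proof.
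\end{proof}

At a local solution of the bilevel program, the criterion depends only on the lower-level multipliers.

\begin{cor}[CD-regularity at local solutions of \eqref{P}]
Let \eqref{P} be regular, let $\Omega$ be bounded, and let the lower level be convex. Let $(\bar x,\bar y)$ be a local minimizer of \eqref{P} with $\Lambda(\bar x,\bar y)\ne\emptyset$. For all large $\lambda$, there is $\xi\in Z_1^\delta(\lambda)$ with $(x,y)=(\bar x,\bar y)$ and $w\in\Lambda(\bar x,\bar y)$. For every such $\xi$, the statements of Theorem \ref{cd} hold if and only if $\Lambda(\bar x,\bar y)$ is a singleton.
\end{cor}
\begin{proof}
By convexity, every feasible point of \eqref{KKTR} projects to a feasible point of \eqref{P}. Hence $(\bar x,\bar y,w)$ is a local minimizer of \eqref{KKTR} for each $w\in\Lambda(\bar x,\bar y)$. A local minimizer satisfying MPCC-LICQ is S-stationary \cite{SSc}. By (R1), each such $w$ therefore extends to an S-stationary point $\xi(w)\in Z_\infty$. By \eqref{signs} and (R1), any point of $Z_1(\lambda)$ with components $(\bar x,\bar y,w)$ equals $\xi(w)$.

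Suppose that $s=0$ in one of the points $\xi(w)$. Then the same $(0,u,\alpha)$ appears in all of them, again by (R1), and the assertions follow from Lemma \ref{zero} and Theorem \ref{cd}. Otherwise, all the points $\xi(w)$ lie in the finite set $\cN$. The convex set $\Lambda(\bar x,\bar y)$ is then a singleton $\{w\}$. By Lemma \ref{branch}, $\xi(w)\in Z_1(\lambda)$ for large $\lambda$, and this point has $r=0$ and $s\ne0$.
\end{proof}

\begin{exmp}[singular solutions persist under perturbation]
Let $F=f=y$, $G=x^2-1$, and $g=(x-y,\,-x-y,\,y-2)^\top$. The optimal solution $(0,0)$ forms a critical quadruple with $u=0$ and $\alpha=(\frac12,\frac12,0)$. For every $\lambda>0$,
\[
P(\lambda)=\{w\ge0\mid w_1+w_2=1,\ w_3=0\}.
\]
After a small perturbation \eqref{pert}, the first two constraints still define a vertex with $\alpha_1,\alpha_2>0$, and $P(\lambda)$ is still a segment. So neither system is generically CD-regular at all of its solutions.
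\end{exmp}

Table \ref{summary} collects the results of the last two sections.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Type of component}&\textbf{KKT system}&\textbf{LLVF system}&\textbf{CD-regular}&\textbf{Error bound}\\\hline
$\bar\xi\in\cN$, S-stationary&$\bar\xi$&$\bar\xi+O(1/\lambda)$&both&both\\
$\bar\xi\in\cN$, not S-stationary&$\bar\xi+O(1/\lambda)$&$\bar\xi+O(1/\lambda)$&both&both\\\hline
$s=0$, $|I|=m$&\multicolumn{2}{c|}{the same point}&both&both\\
$s=0$, $|I|>m$&\multicolumn{2}{c|}{the same polyhedron}&neither&both\\\hline
\end{tabular}
\medskip
\caption{All connected components of the two solution sets for large $\lambda$, when \eqref{P} is regular, $\Omega$ is bounded, and \eqref{C} holds.}\label{summary}
\end{table}

\section{Conclusions and future work}

For generic bounded bilevel programs satisfying \eqref{C}, the KKT and LLVF systems have homeomorphic solution sets once $\lambda$ is large, and corresponding solutions are either both CD-regular or both singular. This extends the comparison in \cite[Theorem 3.5]{ZZ} from the common part $Z_0(\lambda)$ to all solutions. In this regime, a numerical advantage of the LLVF system, such as the one reported in \cite{ZZ}, cannot come from the number of solution components or from CD-regularity. The cost of third derivatives and the behaviour of the merit functions away from the solutions remain possible causes.

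We have not estimated the threshold $\lambda_0$, which comes from a compactness argument. Also, the perturbation $D$ changes structured constraints such as sign conditions. It cannot be omitted in general, and it would be useful to identify classes of constraints for which it can.

\end{document}
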